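# Exact Uniqueness Thresholds for Anchored Preference Dynamics on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the anchored dynamics of Vojnović (2026), each agent of a directed network plays a KL-regularised best response to a mixture of the agents it observes. The fixed point is known to be unique at high temperature, and at every temperature if the agents share a preference kernel and attention is reversible. We determine how far these conditions can be relaxed.

For every network, vector of temperatures and pattern of kernel sharing, we give a number $\kappa$ such that the fixed point is unique for all response sets, kernels and anchors if and only if $\kappa\le1$. On a strongly connected network with a shared kernel, reversibility is therefore necessary for uniqueness in all instances at all temperatures.

It is not necessary for identical agents, who also share an anchor and a temperature. We characterise the networks on which identical agents agree at every fixed point. They include every strongly connected network in which each agent keeps at least two thirds of its attention on itself, and two thirds is optimal. Over strongly connected networks with no simple directed cycle longer than four, the worst-case critical temperature for identical agents is exactly $1/\pi$. Over all networks it lies between $1/\pi$ and $3/8$.

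**Keywords:** preference aggregation, Nash learning from human feedback, quantal response equilibrium, network games, maximal lotteries

## 1 Introduction

Suppose that several models are trained against one another's current policies, each held near a checkpoint of its own. If the process has one fixed point, that point is determined by the preferences, the checkpoints and the network. If it has several, the same data support different outcomes. We ask on which networks, and at which temperatures, this can happen.

Vojnović (2026) introduced these *anchored* dynamics as case (II) of a classification of preference dynamics on networks. That paper proves two sufficient conditions for uniqueness and lists the general question as open. It asks in particular whether the reversibility assumed by one of them is needed.

### 1.1 The dynamics

Agent $v$ has a preference kernel $P_v$, an anchor $\mu_v$ and a temperature $\beta_v$, and pays attention $a_{vu}$ to agent $u$. Its belief, a distribution over responses, evolves by

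$$
q_{v,t+1}(y)\;\propto\;\mu_v(y)\exp\Big(\frac1{\beta_v}\sum_u a_{vu}\sum_{y'}P_v(y,y')\,q_{u,t}(y')\Big). \tag{1}
$$

Write $A=(a_{vu})$ and $B=\operatorname{diag}(\beta_v)$, and let $\rho$ denote the spectral radius. By Proposition 4.1 of Vojnović (2026), the fixed point is unique if $\rho(B^{-1}A)<2$. At a common temperature this reads $\beta>\frac12$ on every network. The fixed point is also unique if the kernel is shared and $A$ is *reversible*, meaning that $\omega_va_{vu}=\omega_ua_{uv}$ for some positive weights $\omega$.

### 1.2 The thresholds on a triangle

Place three agents on a ring. Each gives weight $a$ to the next agent, $b$ to the previous one and $1-a-b$ to itself. All have temperature $\beta$. Our results give the following exact answers.

| The agents also share | Every instance has a unique fixed point |
|---|---|
| nothing | if and only if $\beta\ge(a+b)/2$ |
| a kernel | if and only if $\beta\ge\lvert a-b\rvert/2$ |
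| a kernel and an anchor | for all $\beta>0$, if and only if $\frac13$ is not strictly between $a$ and $b$ |

In the first row, all attention paid to others counts. In the second, only the unreciprocated part counts. In the third, an open set of irreversible networks needs no temperature condition.

### 1.3 Summary of results

- *Private anchors* (Section 3). We find the exact uniqueness threshold of every network, for arbitrary temperatures and any prescription of which agents share a kernel (Theorem 3.1). Past the threshold we construct three fixed points on $2n+1$ responses, where $n$ is the number of agents. For a shared kernel on a strongly connected network, the threshold vanishes only if attention is reversible.

- *Identical agents, all temperatures* (Section 4). At most $n-1$ linear programs decide whether identical agents can disagree at a fixed point on a given network (Theorem 4.2). On a strongly connected network they cannot if every self-weight is at least $\frac23$ (Theorem 4.3). With any smaller common self-weight, three of them can disagree and put vanishing mass on their common Condorcet winner.

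- *Identical agents, critical temperature* (Section 5). On strongly connected networks with no simple cycle longer than four, they agree whenever $\beta\ge1/\pi$. A ring of four shows that this constant is optimal. On every network they converge to consensus when $\beta>\frac38$ (Theorem 5.1). We also find the exact convergence threshold of the single-agent cyclic instance for which Vojnović leaves an interval open (Theorem 5.2).

### 1.4 Relation to prior work

The sufficiency half of Theorem 3.1 is a weighted monotonicity argument, as in Rosen (1965) and in Vojnović's treatment of the reversible case. The main contribution is the converse: on every network where no weights make that argument work, there is an instance with several fixed points. For identical agents this converse fails, and the proofs instead compare different agents at one fixed point. Section 6 gives further comparisons.

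### 1.5 Organisation

Section 2 sets the notation and Sections 3 to 5 state the results. Section 6 reviews related work, and Section 7 says what remains open. The proofs are in Appendix A.

## 2 The Model

The agents form a set $V$ of size $n$, and $A$ is row-stochastic. The network has an edge from $v$ to $u$ when $a_{vu}>0$. If it is strongly connected, $A$ has a positive stationary distribution, which we write $\lambda$. The letter $\pi$ denotes the usual constant.

An *instance* consists of a finite response set $\mathcal Y$, anchors $\mu_v$ of full support, and kernels $P_v:\mathcal Y^2\to[0,1]$ with $P_v(y,y')+P_v(y',y)=1$. We identify a kernel with $S_v=P_v-\frac12\mathbf 1\mathbf 1^\top$, an arbitrary skew-symmetric matrix with entries in $[-\frac12,\frac12]$. Agent $v$'s *challenger* is $\check q_v=\sum_ua_{vu}q_u$, and the fixed points of (1) solve

$$q_v\propto\mu_v\exp(S_v\check q_v/\beta_v)\qquad(v\in V).$$

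One exists by Brouwer's theorem, and all have full support.

Two facts are used throughout. Let $p,p'$ be the updates against challengers $x,x'$ under the same kernel, anchor and temperature. Taking logarithms gives

$$\beta\langle d,\log p-\log p'\rangle=d^\top S(x-x')\qquad\text{whenever }\textstyle\sum_yd(y)=0. \tag{2}$$

With $d=p-p'$, the inner product is the Jeffreys divergence $J(p,p')=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)$. It satisfies

$$J(p,p')>4\|\sqrt p-\sqrt{p'}\|_2^2\ge\|p-p'\|_1^2\qquad(p\ne p'). \tag{3}$$

The first inequality follows from $\log(s/t)>2(s-t)/(s+t)$ for $s>t>0$, and the second from Cauchy–Schwarz.

Agents are *identical* if they share a kernel $S$, an anchor $\mu$ and a temperature $\beta$. They then have exactly one consensus fixed point, in which each holds the regularised Nash policy $r\propto\mu e^{Sr/\beta}$. Indeed, $r$ exists by Brouwer's theorem, and (2) gives $J(r,r')=0$ for any two solutions. For identical agents, uniqueness therefore means agreement at every fixed point.

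## 3 Private Anchors: The Threshold of Every Network

Partition the agents into *types*, and write $u\sim v$ for agents of the same type. An instance *respects the types* if $S_u=S_v$ whenever $u\sim v$. For weights $\omega$ on the agents, define

$$
C(\omega)_{vu}=\begin{cases}|\omega_va_{vu}-\omega_ua_{uv}|,&u\sim v,\\ \omega_va_{vu}+\omega_ua_{uv},&u\not\sim v,\end{cases}
\qquad
\kappa=\inf_{\omega>0}\;\max_{x\ge0,\;x\ne0}\;\frac{x^\top C(\omega)x}{4\sum_v\omega_v\beta_vx_v^2}.
$$

Opposite flows of attention cancel within a type and add between types. Self-attention does not enter.

**Theorem 3.1 (Exact threshold).** *Fix any attention matrix, positive temperatures and partition into types.*

*(a) If $\kappa\le1$, every instance that respects the types has exactly one fixed point.*

*(b) If $\kappa>1$, some instance on $2n+1$ responses that respects the types has at least three fixed points.*

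The difficulty in (b) is that each choice of weights may fail for a different reason, whereas one instance has to defeat them all. A change of variables makes the problem bilinear on a convex set. The minimax theorem then yields a single perturbation that is amplified at every agent involved. We choose anchors for which a small multiple of it gives an exact fixed point.

**Corollary 3.2 (Three evaluations).**

*(a) If all types are singletons, then $\kappa=\frac12\rho(B^{-1}A^\circ)$, where $A^\circ$ is $A$ with its diagonal set to zero.*

*(b) If there is one type and the network is strongly connected, then $\kappa=0$ if and only if $A$ is reversible.*

*(c) If there is one type, $\beta_v\equiv\beta$, $V$ is a finite group and $a_{vu}=\alpha(v^{-1}u)$, then*
$$\kappa=\frac1{4\beta}\sum_{g\in V}|\alpha(g)-\alpha(g^{-1})|.$$

By (a), the condition $\rho(B^{-1}A)<2$ is exact for private kernels on every network without self-attention, apart from the case of equality. With self-attention it can be far from exact. On the hub-and-spoke network of Vojnović's introductory example, uniqueness holds in all instances precisely when $\beta\ge\sqrt{0.12}/2\approx0.173$.

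Part (b) answers the reversibility question. Multiplying all temperatures by $s$ divides $\kappa$ by $s$. Every strongly connected irreversible network therefore has, at all sufficiently low common temperatures, a shared-kernel instance with several fixed points.

## 4 Identical Agents: Which Networks Divide Them

The construction behind Theorem 3.1 gives each agent its own anchor. With a common anchor, disagreement has to come from the agents' positions in the network.

### 4.1 A characterisation

**Definition 4.1 (Division).** A *division* of $A$ is a surjection $c:V\to\{1,\dots,k\}$ with $k\ge2$, together with a skew-symmetric $k\times k$ matrix $\Sigma$, such that

$$G_{vj}(\Sigma):=\sum_ua_{vu}\big(\Sigma_{c(v)c(u)}-\Sigma_{j\,c(u)}\big)>0\qquad\text{for all }v\text{ and all }j\ne c(v). \tag{4}$$

In words, a division is a strict pure equilibrium, without consensus, of some symmetric zero-sum game played on the network.

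**Theorem 4.2 (When identical agents can disagree).** *For any attention matrix $A$, the following are equivalent.*

*(i) Some instance with identical agents has a non-consensus fixed point at some temperature.*

*(ii) $A$ has a division.*

*(iii) Some kernel on at most $n$ responses, with the uniform anchor, has a non-consensus fixed point at every sufficiently low temperature.*

*For rational $A$, these conditions can be decided in polynomial time by at most $n-1$ linear programs.*

The test does not enumerate partitions. Each program either finds a division or certifies, through its dual, that two classes of agents agree in every instance. Those classes are then merged.

### 4.2 The two-thirds rule

**Theorem 4.3 (Self-attention forces agreement).** *Suppose that the network is strongly connected and $a_{vv}\ge\frac23$ for every $v$. Then identical agents have a unique fixed point, for every kernel, anchor and temperature. The constant $\frac23$ cannot be lowered.*

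Beyond connectivity, nothing is required of the remaining attention, which may flow entirely one way. The following example proves optimality.

**Example 4.4 (A Condorcet winner that nobody plays).** Take the triangle of Section 1.2 with $b=0$ and $a>\frac13$. The responses are $\mathbb Z_3\cup\{z\}$ and the anchor is uniform. For $y\in\mathbb Z_3$, set $S(y,y+1)=\frac12$ and $S(z,y)=m$, where $0<m<a/2$. Thus $z$ beats every other response.

If each agent $v$ holds response $v$, its signals $S\check q_v$ at $v,\ v+1,\ v-1,\ z$ are

$$\frac a2,\qquad-\frac{1-a}2,\qquad\frac{1-2a}2,\qquad m.$$

The first is strictly the largest. By Lemma A.1, there are fixed points tending to this pure profile as $\beta\to0$. Along them, $z$ beats every weighted mean of the beliefs with probability tending to $\frac12+m$. For $a$ near one, this can be made arbitrarily close to one.

Theorem 4.2 of Vojnović (2026) bounds the maximal-lottery slack of a weighted mean by an anchor term plus a disagreement term. Here the anchor term is $\beta\log4$ and vanishes in the limit, while the slack tends to $m$. The disagreement term is therefore needed even for identical agents. The observation in that paper that it vanishes for such agents applies to the consensus fixed point. It extends to all fixed points of all instances exactly when $A$ has no division.

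## 5 Identical Agents: The Critical Temperature

On a directed ring of four without self-attention, a shared kernel with private anchors has threshold $\frac12$, by Corollary 3.2(c). Sharing the anchor lowers it.

**Theorem 5.1 (Critical temperature).** *Let the agents be identical.*

*(a) Suppose that the network is strongly connected and has no simple directed cycle longer than four. If $\beta\ge1/\pi$, the fixed point is unique.*

*(b) For every $\beta<1/\pi$, there is a kernel which, with the uniform anchor, has a non-consensus fixed point on the directed ring of four without self-attention.*

*(c) On any network, if $\beta>\frac38$, every trajectory converges to the consensus fixed point. For $t\ge1$,*
$$\max_vJ(q_{v,t+1},r)\le\frac3{16\beta-3}\,\max_vJ(q_{v,t},r).$$

The constant $\frac12$ comes from bounding the kernel entry by entry. Skew-symmetry allows $u^\top Sd$ to be bounded by the area of a planar polygon, and $\pi$ enters through the isoperimetric inequality. Part (a) also excludes fixed points far from consensus. This requires a nonlinear inequality for cycles of distributions, Lemma A.3.

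Our last result concerns one agent with three responses, a uniform anchor and $S(y,y+1)=\gamma/2$ on $\mathbb Z_3$, where $0<\gamma\le1$. Vojnović (2026, Proposition S4.2) shows that for $\beta<\gamma/(2\sqrt3)$ only the constant trajectory converges. That paper leaves the interval from this value up to $\frac12$ open.

**Theorem 5.2 (The cyclic instance).** *In this instance, every trajectory converges to the uniform distribution if and only if $\beta\ge\gamma/(2\sqrt3)$.*

Convergence thus holds at the critical temperature itself, where the linearised update is a rotation.

## 6 Related Work

**Uniqueness of logit equilibria.** Fixed points of (1) are quantal response equilibria (McKelvey and Palfrey, 1995) of a polymatrix game. Leonardos, Piliouras and Spendlove (2021) prove uniqueness for weighted zero-sum polymatrix games, which covers the reversible shared-kernel case. Parise and Ozdaglar (2019) and Melo (2022) give sufficient conditions for network games. Wang (2026) gives a Euclidean spectral condition for logit systems and shows by a two-action example that its constant is sharp. Theorem 3.1 is sharp separately for each network, temperature vector and partition into types.

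**Conditions on cycles.** Networks that can be rescaled to symmetric ones appear in the study of best-response dynamics by Bayer, Kozics and Szőke (2021). The closest analogue of Corollary 3.2(b) is due to Ghosh (2026, Theorem 4.3). For networks of bilateral conflicts, it characterises guaranteed convergence of continuous best response by a cycle condition on the stakes and a condition on the speeds. Our result concerns the number of regularised equilibria, and gives the exact temperature needed when the cycle condition fails.

**Duality for equilibria.** The multipliers in Theorem 4.2 resemble those used for correlated equilibria by Hart and Schmeidler (1989). The merging step resembles the dual reduction of Myerson (1997). Here each incentive constraint equals a KL divergence, so a positive multiplier forces two beliefs to coincide.

**A single agent.** The policy $r$ is the target of Nash learning from human feedback (Munos et al., 2023). Koriyama and Liang (2026) refine the contraction condition using the distance of the kernel from the additive ones. In the worst case their condition is still $\beta>\frac12$. On the instance of Theorem 5.2 it gives $\beta>\gamma/2$, and Wang's gives $\beta>\sqrt3\gamma/4$. Umezuki (2018) studies bifurcations of discrete-time logit dynamics in rock–paper–scissors.

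**Skew-symmetric matrices.** The linear algebra behind $1/\pi$ is classical. Lemma A.2 is a weighted, dimension-free relative of the eigenvalue bound of Pick (1922), and circular tournaments are the familiar extremal examples.

## 7 Conclusion

With private anchors, weighted monotonicity accounts for every uniqueness guarantee that holds across instances. With a shared kernel on a strongly connected network, it removes the temperature condition only under reversibility. Identical agents agree on a strictly larger class of networks, the ones without a division.

We have not determined the worst-case critical temperature for identical agents over all networks. Theorem 5.1 places it in $[1/\pi,3/8]$. An extension of Lemma A.3 to cycles of every length would show that it is $1/\pi$. Theorems 3.1 and 4.3 concern uniqueness only, and the exact convergence threshold of a general network with self-attention also remains open.

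## Appendix A Proofs

### A.1 Section 3: private anchors

**Proof of Theorem 3.1(a).** Suppose that $q\ne q'$ are fixed points. Put $d_v=q_v-q'_v$ and $x_v=\|d_v\|_1$. By (3) and the finiteness of $V$, there is $\delta>0$ with $J(q_v,q'_v)\ge(1+\delta)x_v^2$ for all $v$. For any $\omega>0$, identity (2) gives

$$(1+\delta)\sum_v\omega_v\beta_vx_v^2\le\sum_{v,u}\omega_va_{vu}\,d_v^\top S_vd_u.$$

The terms with $u=v$ vanish. An unordered pair $\{u,v\}$ contributes

$$d_v^\top(\omega_va_{vu}S_v-\omega_ua_{uv}S_u)d_u\le\tfrac12C(\omega)_{vu}x_vx_u.$$

The total is at most $\frac14x^\top C(\omega)x$. Since $\delta$ does not depend on $\omega$, it follows that $\kappa\ge1+\delta$. ∎

**Proof of Theorem 3.1(b).**

*Step 1: one perturbation for all weights.* This step is valid for any value of $\kappa$. Let $\mathcal K$ be the set of pairs $(z,s)$, with $z$ a probability vector on $V$ and $s\in\mathbb R^{V\times V}$, such that

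$$|s_{vu}|\le\sqrt{z_vz_u}\quad\text{for all }u,v,\qquad s_{vu}=-s_{uv}\quad\text{for }u\sim v.$$

The set is compact, and it is convex because the geometric mean is concave. Consider the bilinear function

$$\Phi(\omega;z,s)=\sum_v\omega_v\Big(\frac12\sum_ua_{vu}s_{vu}-\kappa\beta_vz_v\Big).$$

For fixed $z_v=x_v^2$ with $x\ge0$, its maximum over $s$ is $\frac14x^\top C(\omega)x-\kappa\sum_v\omega_v\beta_vx_v^2$. By the definition of $\kappa$, we have $\max_{\mathcal K}\Phi\ge0$ for every $\omega>0$. By continuity this holds for every probability vector $\omega$.

The minimax theorem now gives one pair $(z,s)$ with $\Phi\ge0$ for all such $\omega$, in particular for each point mass. Put $x=\sqrt z$ and $U=\{v:x_v>0\}$. Define $t_{vu}=s_{vu}/(x_vx_u)$ on $U\times U$ and $t_{vu}=0$ elsewhere. Then $|t_{vu}|\le1$, the matrix $t$ is skew within each type, and

$$\frac1{2\beta_v}\sum_ua_{vu}t_{vu}x_u\ge\kappa x_v\qquad(v\in V). \tag{5}$$

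*Step 2: the kernels.* For each $v$ define

$$t^v_{wu}=\begin{cases}t_{wu},&w\sim v,\\-t_{uw},&w\not\sim v,\ u\sim v,\\0,&\text{otherwise.}\end{cases}$$

This matrix is skew, depends only on the type of $v$, and has the same row $v$ as $t$. Take $\mathcal Y=\{0\}\cup(V\times\{\pm1\})$ and

$$S_v\big((w,\sigma),(u,\sigma')\big)=\tfrac12\sigma\sigma't^v_{wu},$$

with all entries involving the response $0$ equal to zero.

The *biases* of a profile are $m_{vw}=q_v(w,1)-q_v(w,-1)$. The exponent $S_v\check q_v/\beta_v$ is zero at the response $0$ and equals $\sigma(Hm)_{vw}$ at $(w,\sigma)$, where $H$ is the linear map

$$(Hm)_{vw}=\frac1{2\beta_v}\sum_{k,u}a_{vk}\,t^v_{wu}\,m_{ku}.$$

*Step 3: a linear solution.* For small $\delta>0$, consider the system

$$m_{vv}=x_v\quad(v\in U),\qquad m_{vw}=\delta(Hm)_{vw}\quad\text{for all other pairs }(v,w).$$

It has a unique solution, which tends to $\operatorname{diag}(x)$ as $\delta\to0$. Put $h=Hm$. By (5), the limit of $h_{vv}$ is at least $\kappa x_v$.

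Set $p_{vv}=x_v/h_{vv}$ for $v\in U$, and $p_{vw}=\delta$ for all other pairs. Since $\kappa>1$, we can fix $\delta$ so small that

$$m_{vw}=p_{vw}h_{vw},\qquad p_{vw}>0,\qquad\sum_wp_{vw}<1.$$

*Step 4: exact fixed points.* Let $\varphi(s)=s/\sinh s$, with $\varphi(0)=1$. For $\varepsilon>0$ define

$$q^\pm_v(w,\sigma)=\tfrac12p_{vw}\,\varphi(\varepsilon h_{vw})\,e^{\pm\sigma\varepsilon h_{vw}}.$$

The total of these masses is the same for both signs, and tends to $\sum_wp_{vw}<1$ as $\varepsilon\to0$. Fix a small $\varepsilon$ and put the positive remainder $b_v$ on the response $0$.

Let $\mu_v$ be proportional to $\frac12p_{vw}\varphi(\varepsilon h_{vw})$ at $(w,\sigma)$ and to $b_v$ at $0$. The biases of $q^\pm$ are $\pm\varepsilon p_{vw}h_{vw}=\pm\varepsilon m_{vw}$. The exponents are therefore $\pm\sigma\varepsilon h_{vw}$, and both profiles are fixed points. The profile $(\mu_v)$ has zero biases, so it is a fixed point too. The three are distinct because $m\ne0$. ∎

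**Proof of Corollary 3.2.**

*(a)* Let $N=B^{-1}A^\circ$. Here $x^\top C(\omega)x=2\sum_v\omega_v\beta_vx_v(Nx)_v$. Taking $x$ to be a non-negative Perron vector of $N$ gives $\kappa\ge\rho(N)/2$. Conversely, (5) supplies a non-zero $x\ge0$ with $Nx\ge2\kappa x$, so $\rho(N)\ge2\kappa$.

*(b)* Reversibility gives $C(\omega)=0$ for some $\omega>0$. Conversely, suppose that $\kappa=0$ and take a minimising sequence of weights, normalised to sum to one. Testing on vectors $x$ supported on $\{u,v\}$ shows that

$$a_{vu}\sqrt{\omega_v/\omega_u}-a_{uv}\sqrt{\omega_u/\omega_v}\longrightarrow0.$$

So $\omega_v/\omega_u$ stays bounded whenever $a_{vu}>0$. By strong connectivity, all ratios stay bounded. A limit point of the sequence is then positive and satisfies $\omega_va_{vu}=\omega_ua_{uv}$.

*(c)* Let $R=\sum_g|\alpha(g)-\alpha(g^{-1})|$. The symmetric non-negative matrix $C(\mathbf 1)$ has row sums $R$, so $\kappa\le R/(4\beta)$. For the reverse inequality put $t_{vu}=\operatorname{sgn}(a_{vu}-a_{uv})$. Pairing $g$ with $g^{-1}$ gives $\sum_ua_{vu}t_{vu}=R/2$ for every $v$. Hence, for every $\omega$,

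$$\mathbf 1^\top C(\omega)\mathbf 1\ge\sum_{v,u}t_{vu}(\omega_va_{vu}-\omega_ua_{uv})=R\sum_v\omega_v.\qquad∎$$

### A.2 Section 4: divisions

The next lemma is a weak form of Proposition S4.3 of Vojnović (2026). We include its short proof.

**Lemma A.1 (Strict equilibria persist).** *Let the agents be identical, with the uniform anchor. Suppose that at the pure profile $(\delta_{y_v})_v$, each $y_v$ is the strict maximiser of $S\check q_v$. Then for all small $\beta$ there are fixed points that tend to this profile as $\beta\to0$.*

*Proof.* Let $g>0$ be the smallest margin. Consider the compact convex set on which $\|q_v-\delta_{y_v}\|_1\le g/2$ for all $v$. There each signal moves by at most $g/4$, so the margins are at least $g/2$. Each updated belief is then within $2|\mathcal Y|e^{-g/(2\beta)}$ of $\delta_{y_v}$. For small $\beta$ the set is invariant, and Brouwer's theorem applies. ∎

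**Proof of Theorem 4.2.** Consider a fixed point that is constant on the classes of a surjection $c$, say $q_v=p_{c(v)}$. Put

$$\Sigma_{ij}=p_i^\top Sp_j-\beta\,\mathrm{KL}(p_i\|\mu)+\beta\,\mathrm{KL}(p_j\|\mu).$$

This matrix is skew. Since $S\check q_v$ equals $\beta\log(q_v/\mu)$ up to an additive constant,

$$G_{vj}(\Sigma)=\beta\langle q_v-p_j,\log(q_v/\mu)\rangle-\beta\,\mathrm{KL}(q_v\|\mu)+\beta\,\mathrm{KL}(p_j\|\mu)=\beta\,\mathrm{KL}(p_j\|q_v). \tag{6}$$

Under (i), take the $p_j$ to be the distinct beliefs of the fixed point. Then (6) gives (ii). Under (ii), scale $\Sigma$ into $[-\frac12,\frac12]$ and use it as the kernel. Lemma A.1 gives (iii), which implies (i).

For the test, maintain a partition on whose classes every fixed point of every instance with identical agents is constant. Start from singletons. If only one class remains, (i) is false. Otherwise solve the linear system (4) for the current partition. If it is feasible, we have a division.

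If it is infeasible, Gordan's theorem gives multipliers $\ell_{vj}\ge0$ for $j\ne c(v)$, not all zero, with $\sum\ell_{vj}G_{vj}(\Sigma)=0$ for every skew $\Sigma$. By (6), every fixed point has $q_v=p_j$ whenever $\ell_{vj}>0$. Merge one such pair of classes $c(v)$ and $j$, and repeat.

There are at most $n-1$ rounds. Each uses one primal–dual linear program whose coefficients are signed sums of entries of $A$. ∎

**Proof of Theorem 4.3.** Fix a fixed point, and write

$$K_{uv}=\mathrm{KL}(q_u\|q_v),\qquad F_{vw}=\sum_ua_{vu}K_{uw}.$$

Apply (2) to two agents $v,w$, with $d=\check q_v-\check q_w$. The right side is $d^\top Sd=0$. Since $\langle q_u,\log q_v-\log q_w\rangle=K_{uw}-K_{uv}$, this reads

$$F_{vw}+F_{wv}=F_{vv}+F_{ww}.$$

Now $F_{vw}\ge a_{vv}K_{vw}$ and $F_{wv}\ge a_{ww}K_{wv}$, so

$$\tfrac23(K_{vw}+K_{wv})\le F_{vv}+F_{ww}.$$

Multiply by $\lambda_va_{vw}$ and sum over $v\ne w$. By stationarity, the weights leaving $v$ and those entering $v$ both total $\lambda_v(1-a_{vv})\le\lambda_v/3$. With $E=\sum_v\lambda_vF_{vv}=\sum_{v,w}\lambda_va_{vw}K_{wv}$, we obtain

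$$\frac23\Big(\sum_{v,w}\lambda_va_{vw}K_{vw}+E\Big)\le\frac23E.$$

Hence $q_v=q_w$ along every edge, and the fixed point is the consensus one. Example 4.4 gives a non-consensus fixed point for each self-weight below $\frac23$. ∎

**The triangle of Section 1.2.** The first two rows of the table follow from Theorem 3.1 and Corollary 3.2(a) and (c). For the third, no division has two classes, since (4) would require both $\Sigma_{12}>0$ and $\Sigma_{21}>0$. With three classes, label them by the agents and put $\Gamma=\sum_v\Sigma_{v,v+1}$. Then

$$\sum_vG_{v,v-1}=(3a-1)\Gamma,\qquad\sum_vG_{v,v+1}=(1-3b)\Gamma.$$

So a division requires $(3a-1)(1-3b)>0$. This condition also suffices, because for rotation-invariant $\Sigma$ the three terms of each sum are equal.

### A.3 Section 5: critical temperatures

**Lemma A.2 (Isoperimetric bound).** *For a kernel $S$, vectors $u,d\in\mathbb R^{\mathcal Y}$ and a positive probability vector $w$,*

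$$u^\top Sd\le\frac1{2\pi}\sum_y\frac{u_y^2+d_y^2}{w_y}.$$

*Proof.* Let $\xi_y=(u_y,d_y)$. The Minkowski sum of the segments $[0,\xi_y]$ has area $\sum_{y<z}|\det(\xi_y,\xi_z)|$ and perimeter $2\sum_y\|\xi_y\|_2$. The planar isoperimetric inequality, $\text{area}\le\text{perimeter}^2/(4\pi)$, gives

$$u^\top Sd=\sum_{y<z}S(y,z)\det(\xi_y,\xi_z)\le\frac1{2\pi}\Big(\sum_y\|\xi_y\|_2\Big)^2.$$

Cauchy–Schwarz completes the proof. ∎

**Lemma A.3 (Short cycles).** *Let $p_1,\dots,p_k$ be positive distributions, with $k\le4$ and $p_{k+1}=p_1$. For every kernel $S$ and distribution $r$,*

$$\sum_ip_i^\top Sp_{i+1}\le\frac4\pi\sum_i\|\sqrt{p_i}-\sqrt r\|_2^2.$$

*Proof.* For $k\le2$ the left side is zero. Otherwise, replace $\sqrt r$ by $m=\frac1k\sum_i\sqrt{p_i}$, which can only decrease the right side. Put $w=\frac1k\sum_ip_i$. At each response write $\alpha_i=\sqrt{p_i}-m$ and $s^2=\sum_i\alpha_i^2$.

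*The case $k=3$.* The left side is $\sqrt3\,u^\top Sd$, where

$$u=\frac{p_1-p_2}{\sqrt2},\qquad d=\frac{p_1+p_2-2p_3}{\sqrt6}.$$

At each response $u^2+d^2=\sum_i(p_i-w)^2$ and $p_i-w=2m\alpha_i+(\alpha_i^2-s^2/3)$. Three numbers with sum zero satisfy $\sum_i\alpha_i^4=s^4/2$. The triangle and Cauchy–Schwarz inequalities therefore give

$$u^2+d^2\le s^2\big(2m+s/\sqrt6\big)^2\le\tfrac92s^2\big(m^2+s^2/3\big)=\tfrac92s^2w.$$

Lemma A.2 proves the claim, since $9\sqrt3/4<4$.

*The case $k=4$.* The left side is $u^\top Sd$ with $u=p_1-p_3$ and $d=p_2-p_4$. At each response put

$$X=\sqrt{p_1}+\sqrt{p_3},\qquad Y=\sqrt{p_2}+\sqrt{p_4},\qquad D=(\sqrt{p_1}-\sqrt{p_3})^2+(\sqrt{p_2}-\sqrt{p_4})^2.$$

Then $8w=X^2+Y^2+D$ and $s^2=D/2+(X-Y)^2/4$. Using $X^2+Y^2\ge(X+Y)^2/2$ and then the arithmetic–geometric mean inequality,

$$
\begin{aligned}
8ws^2&\ge\frac{D(X^2+Y^2)}2+\frac{D^2}2+\frac{(X^2-Y^2)^2}8\\
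&\ge\frac D2\big(X^2+Y^2+|X^2-Y^2|\big)=D\max(X^2,Y^2)\ge u^2+d^2.
\end{aligned}
$$

Lemma A.2 again proves the claim. ∎

**Lemma A.4 (Three distributions).** *For a kernel $S$ and positive distributions $p,q,r$,*

$$(p-r)^\top S(q-r)\le\tfrac3{16}\big(J(p,r)+J(q,r)\big).$$

*Proof.* We first show that for real $X,Y$,

$$(X^2-1)^2+(Y^2-1)^2\le\tfrac{25}{16}\big((X-1)^2+(Y-1)^2\big)(X^2+Y^2+1). \tag{7}$$

Write $(X-1,Y-1)=t(\cos\theta,\sin\theta)$ and $s=\sin2\theta$. The right side minus the left is $t^2$ times

$$\tfrac{11}{16}+2t(\cos\theta+\sin\theta)\big(s-\tfrac7{16}\big)+t^2\big(\tfrac9{16}+\tfrac{s^2}2\big).$$

This quadratic in $t$ is non-negative if $\frac{11}{16}(\frac9{16}+\frac{s^2}2)\ge(1+s)(s-\frac7{16})^2$, that is, if

$$50+175s+56s^2-256s^3\ge0.$$

For $0\le s\le1$, the first three terms total at least $281s^3$. For $s=-x$ with $0\le x\le1$, the expression is convex in $x$. It lies above its tangent at $x=\frac25$, which is $8.272-7.32x>0$. This proves (7).

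Apply (7) at each response with $X=\sqrt{p/r}$ and $Y=\sqrt{q/r}$, and use Lemma A.2 with $w=(p+q+r)/3$. Together with (3), this gives the claim with constant $75/(128\pi)<3/16$. ∎

**Proof of Theorem 5.1.**

*(a)* At a fixed point, (2) gives

$$\beta\sum_v\lambda_vJ(q_v,r)=\sum_{v,u}\lambda_va_{vu}(q_v-r)^\top S(q_u-r)=\sum_{v,u}\lambda_va_{vu}\,q_v^\top Sq_u.$$

The terms containing $r$ cancel by stationarity. The flow $\lambda_va_{vu}$ is a circulation, so it is a non-negative combination of simple directed cycles, loops included. The cycles through $v$ have total weight $\lambda_v$, and each has length at most four. Lemma A.3 yields

$$\beta\sum_v\lambda_vJ(q_v,r)\le\frac4\pi\sum_v\lambda_v\|\sqrt{q_v}-\sqrt r\|_2^2.$$

For $\beta\ge1/\pi$, the strict inequality in (3) forces $q_v=r$ for every $v$.

*(b)* Take $\mathcal Y=\mathbb Z_M$, with $M$ a multiple of four, and put $\theta_y=2\pi y/M$. Let $\mu$ be uniform and define

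$$S(y,z)=\tfrac12\operatorname{sgn}\sin(\theta_y-\theta_z),\qquad Q(y,z)=S(y+M/4,z)=\tfrac12\operatorname{sgn}\cos(\theta_y-\theta_z).$$

The matrix $Q$ is symmetric and $Q\mathbf 1=0$. The vector $(\cos\theta_y)_y$ is an eigenvector, with eigenvalue $e_M=\frac12\sum_y|\cos\theta_y|$. Since $e_M/M\to1/\pi$, we can choose $M$ with $e_M>\beta M$.

Let $q$ maximise $\frac12q^\top Qq-\beta\,\mathrm{KL}(q\|\mu)$ over the simplex. At $\mu$ this function has zero first derivative and positive second derivative along the eigenvector, so $q\ne\mu$. The entropy term makes $q$ interior, and the first-order condition is $q\propto e^{Qq/\beta}$.

The update against $q$ is therefore the shifted distribution $Rq=q(\cdot-M/4)$. The update commutes with $R$, and $R^4=I$. If agent $v\in\mathbb Z_4$ attends only to agent $v-1$, the profile $q_v=R^vq$ is a fixed point.

If this profile were a consensus, then $R^2q=q$. Since $Q(y,z+M/2)=-Q(y,z)$, we would have $Qq=0$ and so $q=\mu$, a contradiction.

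*(c)* By (2) and Lemma A.4,

$$\beta J(q_{v,t+1},r)=\sum_ua_{vu}(q_{v,t+1}-r)^\top S(q_{u,t}-r)\le\frac3{16}\Big(J(q_{v,t+1},r)+\max_uJ(q_{u,t},r)\Big).$$

Rearranging gives the stated factor, which is below one when $\beta>\frac38$. ∎

**Proof of Theorem 5.2.** Necessity is the result of Vojnović quoted in Section 5. For sufficiency, let $r$ be uniform and let $\mathbb E$ denote the mean under $r$. For $t\ge1$ put

$$h_t=Sq_{t-1}/\beta,\qquad v_t=\mathbb Eh_t^2,\qquad L_t^\pm=\log\mathbb Ee^{\pm h_t}.$$

All these quantities are bounded in $t$. Moreover $\mathbb Eh_t=0$ and $q_t\propto e^{h_t}$.

*Step 1: one round.* We have $Sr=0$, and $S$ multiplies the Euclidean length of every zero-sum vector by $\sqrt3\gamma/2\le3\beta$. Hence

$$v_{t+1}\le3\|q_t-r\|_2^2=3\|q_t\|_2^2-1.$$

Three numbers with sum zero satisfy $\sum e^{2h}=(\sum e^h)^2-2\sum e^{-h}$. With $1-e^x\le-x$, this gives

$$v_{t+1}\le2-2e^{L_t^--2L_t^+}\le4L_t^+-2L_t^-=(L_t^++L_t^-)+3(L_t^+-L_t^-). \tag{8}$$

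*Step 2: the odd part telescopes.* Skew-symmetry and the Gibbs variational inequality give

$$\mathrm{KL}(q_{t+1}\|r)+L_{t+1}^+=\langle h_{t+1},q_{t+1}\rangle=-\langle h_{t+2},q_t\rangle\le\mathrm{KL}(q_t\|r)+L_{t+2}^-.$$

Summing over $t$ shows that $\sum_{t=1}^N(L_t^+-L_t^-)$ is bounded above, uniformly in $N$.

*Step 3: the even part is smaller than $v_t$.* Let $Z=h_t(y)-h_t(y')$, with $y,y'$ independent and uniform, and write $v=v_t$. Then $Z$ is symmetric, with

$$\mathbb EZ^2=2v,\qquad\mathbb EZ^4=9v^2,\qquad Z^2\le6v.$$

By induction $\mathbb EZ^{2j}/(2j)!\le v^j/j!$ for all $j$. At $j=2$ the two sides differ by $v^2/8$. Thus $e^{L_t^++L_t^-}=\mathbb Ee^Z\le e^v-v^2/8$, and so

$$L_t^++L_t^-\le v_t-\tfrac18v_t^2e^{-v_t}.$$

*Step 4: summation.* Substitute the last bound into (8) and sum over $t$. By Step 2, $\sum_tv_t^2e^{-v_t}<\infty$. Since $v_t$ is bounded, $v_t\to0$, and therefore $q_t\to r$. ∎
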